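# How much quality-adjusted lifetime is lost by treatment length strategies that ignore the past?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Treatment length strategies are usually written in terms of current covariates. Restricted mean quality-adjusted lifetime, however, is in general maximized only by strategies that also use the quality-adjusted time a patient has already lived, even when the health process is Markov. We determine the exact worst-case cost of omitting this quantity. When treatment is irreversible, we construct a deterministic strategy that uses only the current state and retains a fraction $\rho_*=0.785\ldots$ of the optimal value after every patient history, for any number of decision points. The constant is characterized by a one-dimensional functional inequality. No larger fraction can be guaranteed in all baseline subgroups. When treatment is reversible, the exact constant is $2/e=0.735\ldots$, and an explicit index rule attains it. Both constants exceed $1-1/e$, which we show is the limit of exponential-utility methods and of greedy backward induction.

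## 1 Introduction

### 1.1 Motivation

Two patients with amyotrophic lateral sclerosis can arrive at a visit with the same vital capacity, weight loss and prognosis, although one has had a comfortable year and the other a miserable one. Should they receive the same advice about a feeding tube?

Sun et al. (2024) choose the time of insertion by maximizing the restricted mean quality-adjusted lifetime (RQAL), $E\min(U,L_U)$, where $U$ is the quality-adjusted lifetime. Their rules threshold a score of current covariates, and in their application the two patients receive the same advice. The criterion nevertheless distinguishes between them. The limit $L_U$ is placed on the quality-adjusted scale, so the first patient has less credit left to earn, and the criterion can favor a safe option for one patient and a risky option for the other. This does not happen with restricted mean survival time, because everyone alive at a visit has accumulated the same survival time.

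There are good reasons to keep rules that ignore the past. Earlier quality of life is often unrecorded in routine care, and a clinician may be unwilling to let past well-being determine present treatment. We ask how much such rules must lose, and whether the loss can compound over many visits.

### 1.2 Optimal Strategies with Nonadditive Criteria

Statistical work on quality-adjusted lifetime has concentrated on estimation under induced informative censoring (Gelber et al., 1989; Zhao and Tsiatis, 1997). Nie et al. (2021) and Sun et al. (2024) learn when to treat within a given class of rules. Our question concerns the gap between such a class and the unrestricted optimum.

In Markov decision processes, a nonlinear utility of total reward is optimized by adding the accumulated reward to the state (Bäuerle and Rieder, 2014). Wang et al. (2024) and Poiani et al. (2026) give examples, for related criteria, in which all Markov policies are suboptimal. Linear and exponential utilities need no augmentation (Howard and Matheson, 1972). This has led Hau et al. (2023) and Marthe et al. (2025) to use exponential-utility policies as surrogates for other criteria. Another common approach applies the criterion greedily to the distribution of the remaining reward (Dabney et al., 2018).

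For RQAL, the result of Howard and Matheson and the elementary inequalities

$$(1-e^{-1})\min(u,1)\le 1-e^{-u}\le\min(u,1),\qquad u\ge0, \tag{1}$$

yield a guarantee of $1-1/e$. We know of no better guarantee in earlier work. Our results resemble prophet inequalities (Hill and Kertz, 1982; Merlis et al., 2024), except that the benchmark here knows the past and has no knowledge of the future.

### 1.3 Our contribution

First, we find the exact worst-case constant $\rho_*\in[0.785,0.786)$ for irreversible treatment and construct a strategy that attains it. Second, we show that the exact constant for reversible treatment is $2/e$, so the monotone structure of treatment length strategies strictly reduces the worst-case need for history. Third, we show that neither existing approach can guarantee more than $1-1/e$, even if the risk parameter of the exponential utility is tuned to the model.

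The guarantees hold after every history, and hence for every population. Exactness refers to deterministic strategies that must perform well in each baseline subgroup. We do not determine the best constant for a single population average; Section 5 bounds it.

## 2 Preliminaries

### 2.1 Notation

Let $0=l_0<\dots<l_K$ be the landmarks and let $l_{K+1}>l_K$ be the end of follow-up. At $l_j$ we observe covariates $Z_j$, which take values in a Borel space and include vital status. We then assign treatment $A_j\in\{0,1\}$, with $A_{-1}=A_0=0$. Treatment is *monotone* if $A_{j-1}=1$ forces $A_j=1$, and *reversible* if there is no such constraint.

Let $\mathcal Q\{V(t)\}\in[0,1]$ be the quality of life at time $t$, equal to zero after death. Define

$$D_j=\int_{l_j}^{l_{j+1}}\mathcal Q\{V(t)\}\,dt,\qquad U_j=\sum_{i<j}D_i,\qquad U=U_{K+1}.$$

The current state is $S_j=(j,A_{j-1},Z_j)$. We choose the unit of time so that $L_U=1$.

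**Assumption 1** (Markov health process). Under any strategy, the conditional law of $(D_j,Z_{j+1})$ given the history and $A_j$ is a fixed function of $(S_j,A_j)$.

The assumption says that the past has no prognostic value beyond the current state. Any loss from ignoring the past is then due to the criterion alone. We refer to the landmarks, the law of $Z_0$ and these transition laws as a *model*.

### 2.2 Causal Estimands and Recursions

A general strategy may use the whole history. A strategy is *memoryless* if $A_j=g(S_j)$ for a deterministic function $g$. For a state $s$ at landmark $j$, define

$$R(g\mid s,y)=E^g\{\min(y+D_j+\dots+D_K,1)\mid S_j=s\}.$$

This is the counterfactual RQAL of a patient who has accumulated $y$ and follows $g$ from then on. Let $R_{opt}(s,y)$ be its supremum over all strategies. At baseline, where $y=0$ and $Z_0=z$, we write $R(g\mid z)$ and $R_{opt}(z)$.

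We call $g$ *$\rho$-optimal* if

$$R(g\mid s,y)\ge\rho R_{opt}(s,y)\quad\text{for all } s \text{ and all } y\in[0,1].$$

Our constructions use the whole restricted mean curve of the remaining quality-adjusted lifetime. For a memoryless $g$, let

$$f_s(a)=E^g\{\min(D_j+\dots+D_K,a)\mid S_j=s\},\qquad a\ge0,$$

and let $v_s(a)$ be the supremum of this expectation over all strategies. The function $f_s$ is concave. Both $f_s$ and $v_s$ are nondecreasing, and their ratios to $a$ are nonincreasing and at most one. Put

$$(\mathcal T_rh)(a)=\min(r,a)+h\{(a-r)_+\}.$$

Then $R(g\mid s,y)=\mathcal T_yf_s(1)$ and $R_{opt}(s,y)=\mathcal T_yv_s(1)$. Starting from zero at $j=K+1$, backward induction gives

$$
\begin{aligned}
f_{s,\alpha}&=E(\mathcal T_{D_j}f_{S_{j+1}}\mid S_j=s,A_j=\alpha),& f_s&=f_{s,g(s)},\\
v_{s,\alpha}&=E(\mathcal T_{D_j}v_{S_{j+1}}\mid S_j=s,A_j=\alpha),& v_s&=\max_\alpha v_{s,\alpha},
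\end{aligned}\tag{2}
$$

where the maximum is pointwise and runs over the available treatments. A memoryless strategy must select one curve at each state, whereas the unrestricted optimum takes an upper envelope.

## 3 Construction of the Strategies

Each strategy below is built backward from landmark $K$. Thus $f_{s,\alpha}$ is already determined when $g(s)$ is chosen.

### 3.1 Monotone Treatment

Call $\rho>0$ *feasible* if there is a function $\psi:[0,1]\to[0,1]$ such that

$$\psi(1)=1,\qquad \rho\psi(a)\le r+(a-r)\psi(1-r)\quad(0\le r\le a\le1). \tag{3}$$

Let $\rho_*$ be the supremum of the feasible values. We show in the Appendix that $\rho_*$ is feasible and that (3) then has a largest solution $\psi_*$. With $(\rho,\psi)=(\rho_*,\psi_*)$, define

$$k(a,b)=\max_{0\le r\le1-\max(a,b)}\{\rho\psi(a+r)\psi(b+r)-r\},\qquad a,b\in[0,1]. \tag{4}$$

At an untreated state $s$, the proposed strategy postpones treatment if

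$$b\,f_{s,0}(a)\ge k(a,b)\,f_{s,1}(b)\quad\text{for all }a,b\in[0,1], \tag{5}$$

and starts treatment otherwise. The function $k$ does not depend on the model or on $K$. For a fully explicit version, replace $(\rho_*,\psi_*)$ by

$$\rho=0.785,\qquad \psi(a)=(a-0.175a^2-0.04a^3)/0.785. \tag{6}$$

### 3.2 Reversible Treatment

Define

$$\phi(a)=(1-\sqrt{1-a})\,e^{\sqrt{1-a}},\qquad I(f)=\inf_{0<a\le1}\frac{f(a)}{\phi(a)}. \tag{7}$$

The *index strategy* chooses a treatment $\alpha$ that maximizes $I(f_{s,\alpha})$, with ties resolved in favor of $\alpha=0$. All the curves are continuous, so (5) and (7) can be evaluated over rational arguments. Both strategies are therefore measurable.

## 4 Theoretical properties

Assumption 1 holds throughout. Proofs are in the Appendix.

### 4.1 Exact Worst-Case Constants

**Theorem 1.** *Suppose treatment is monotone.*

1. *The constant satisfies $0.785\le\rho_*<0.786$.*
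2. *In every model, strategy (5) is $\rho_*$-optimal. Its version based on (6) is $0.785$-optimal.*
3. *For every $\rho>\rho_*$, there is a model with finitely many covariate values in which every memoryless strategy has $R(g\mid z)<\rho R_{opt}(z)$ for some baseline value $z$ of positive probability.*

A well-chosen rule therefore never loses more than 21.5% by ignoring accumulated quality-adjusted time, however many visits there are. Part 3 applies in particular to rules that threshold a linear score of $Z_j$.

**Theorem 2.** *Suppose treatment is reversible.*

1. *In every model, the index strategy is $(2/e)$-optimal.*
2. *For every $\rho>2/e$, there is a model with finitely many covariate values in which every memoryless strategy has $R(g\mid z)<\rho R_{opt}(z)$ for some baseline value $z$ of positive probability.*

The proof of part 1 holds for any finite set of treatments. The two constants differ because no decisions remain once a monotone treatment has started. One of the two options at each landmark is then free of any loss from later choices.

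### 4.2 Comparison with Existing Approaches

The *greedy strategy* maximizes $f_{s,\alpha}(1)$, the restricted mean of the remaining quality-adjusted lifetime. An *exponential strategy* with parameter $\lambda\in\mathbb R$ is a memoryless strategy that maximizes $Eu_\lambda(D_j+\dots+D_K)$ from every state, where $u_\lambda(x)=\int_0^xe^{-\lambda t}dt$.

**Proposition 1.** *The greedy strategy and the exponential strategy with $\lambda=1$ are $(1-1/e)$-optimal. For every $\rho>1-1/e$, there is a monotone model in which the greedy strategy is not $\rho$-optimal. There is also one in which no exponential strategy, for any $\lambda$, is $\rho$-optimal.*

### 4.3 Coarse Knowledge of the Past

For monotone treatment, a rough record of the past removes most of the loss.

**Proposition 2.** *Suppose treatment is monotone and let $m\ge1$ be an integer. There is a $(1-1/m)$-optimal strategy that uses only $S_j$ and $\lfloor mU_j\rfloor$.*

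**Remark** (Estimated transition laws). Suppose the covariates take finitely many values and censoring occurs at landmarks. Suppose also that treatment and censoring are sequentially randomized, and that each state and available treatment is observed uncensored with positive probability. The transition laws can then be estimated empirically on the calendar scale, where no informative censoring is induced.

Let $\epsilon_n$ be the largest error in an estimated transition expectation, over functions of $(D_j,S_{j+1})$ that are $[0,1]$-valued and nondecreasing in $D_j$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\epsilon_n=O_p(n^{-1/2})$. For $a\le1$, each step of (2) adds at most $\epsilon_n$ to the error, uniformly in $g$. Applying Theorem 1 to the estimated model gives

$$R(\hat g\mid s,y)\ge\rho_*R_{opt}(s,y)-2(K+1)\epsilon_n .$$

## 5 Example

Suppose there is one decision, at which all patients have the same covariates. Two thirds have accumulated $3/4$, and the rest have accumulated nothing. Without treatment, a patient gains a further $1/4$. With treatment, the patient gains a further $1$ with probability $1/2$ and otherwise dies. The values of RQAL are as follows.

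| Strategy | Accumulated $3/4$ | Accumulated $0$ | Population |
|---|---|---|---|
| Treat nobody | $1$ | $1/4$ | $3/4$ |
| Treat everybody | $7/8$ | $1/2$ | $3/4$ |
| Treat only the second group | $1$ | $1/2$ | $5/6$ |

Both memoryless strategies attain 90% of the optimal population value. Together with Theorem 1, this places the worst-case constant for a single population average in $[\rho_*,0.9]$ when treatment is monotone.

## 6 Discussion

Placing the restriction on the quality-adjusted scale makes accumulated quality-adjusted time a tailoring variable, even when it has no prognostic value. Theorems 1 and 2 give the exact worst-case cost of omitting it. Proposition 2 shows that, for monotone treatment, recording it in ten categories limits that cost to 10%.

The extremal models are artificial and contain periods of zero quality of life, so the loss in a particular disease may be much smaller. The guarantees allow arbitrary functions of the current state and do not cover the further loss from imposing a linear score. The exact constants for a single population average and for randomized strategies remain open.

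## S1 Appendix

### S1.1 Two General Lemmas

The first lemma underlies the guarantees. Call $k:[0,1]^2\to[0,\infty)$ a *comparison function* if

$$k(a,b)\le\min(a,b),\qquad k(a,b)\le r+k(a-r,b-r)\quad(0\le r\le\min(a,b)). \tag{S1}$$

For functions with $f\ge0$ and $0\le v(b)\le b$, write $f\succeq v$ if

$$bf(a)\ge k(a,b)v(b)\quad\text{for all }a,b\in[0,1].$$

This relation is preserved by taking expectations on both sides. If $f\succeq v$ and $f\succeq v'$, then $f\succeq\max(v,v')$. Every restricted mean curve satisfies

$$bf(a)\ge\min(a,b)f(b), \tag{S2}$$

and hence $f\succeq f$.

**Lemma S1.** *If $f\succeq v$, then $\mathcal T_rf\succeq\mathcal T_rv$ for all $r\ge0$.*

*Proof.* If $r\ge\min(a,b)$, then $\mathcal T_rf(a)\ge\min(a,b)\ge k(a,b)$ and $\mathcal T_rv(b)\le b$, which suffices. Otherwise put $p=v(b-r)/(b-r)\in[0,1]$. By (S1),

$$
\begin{aligned}
\mathcal T_rf(a)&\ge r+pk(a-r,b-r)\ge(1-p)r+pk(a,b)\\
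&\ge k(a,b)\{(1-p)r+pb\}/b=k(a,b)\,\mathcal T_rv(b)/b. \qquad\square
\end{aligned}
$$

We use two consequences. If $f_{s'}\succeq v_{s'}$ at all states of landmark $j+1$, then (2) gives $f_{s,\alpha}\succeq v_{s,\alpha}$ at landmark $j$. If $f_s\succeq v_s$ at all states, then applying $\mathcal T_y$ and taking $a=b=1$ shows that $g$ is $k(1,1)$-optimal.

The second lemma underlies the impossibility results. A *course* is a finite expression formed by the following rules.

- $\dagger$ is death.
- $r\oplus t$, for $r\ge0$, accrues $r$ and then follows course $t$.
- $p\cdot t$ follows $t$ with probability $p$ and otherwise ends in death.
- $t\vee t'$ is a decision: the untreated follow $t$ and the treated follow $t'$. In the monotone setting, $t'$ must contain no decisions.

A *selection* picks one branch of each course of the form $t\vee t'$. Given a selection, define curves $f_t,v_t$ recursively. Both vanish for $\dagger$. The operation $r\oplus$ applies $\mathcal T_r$ to both, and $p\,\cdot$ multiplies both by $p$. At a decision, $v$ is the maximum over the branches and $f$ is the curve of the selected branch. As in Section 2.2, $v_t(b)=b$ implies $v_t(b')=b'$ for all $b'\le b$.

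**Lemma S2.** *Fix the monotone or the reversible setting. Suppose every model with finitely many covariate values has a memoryless strategy with $R(g\mid z)\ge\rho R_{opt}(z)$ for all $z$ of positive probability. Then there is a selection such that*

$$f_t(1)\ge\rho v_t(1)\quad\text{for every course }t. \tag{S3}$$

*Proof.* Take finitely many courses, together with all their subcourses. List them as $t_1,\dots,t_m$, with each course preceding its proper subcourses. Let $K=2m$, and let all intervals have a common length at least as large as every $r$ that occurs.

The covariate $Z_j$ records the course that the patient is waiting to begin, and $Z_0$ is uniform on the list. A patient with label $t_i$ keeps that label and accrues nothing until landmark $2i$. During the next interval, the outermost operation of $t_i$ is carried out and the label changes to the resulting subcourse. If that operation is a decision, the branch is determined by $A_{2i}$. On all other occasions, receiving treatment (reversible setting) or starting it (monotone setting) is immediately fatal.

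Replacing fatal actions by nonfatal ones cannot lower any value, so we may take the assumed strategy to avoid them. Every patient who reaches the decision of $t_i$ then has the same state $(2i,0,t_i)$. The strategy therefore induces a selection on the list, with $R(g\mid t_i)=f_{t_i}(1)$ and $R_{opt}(t_i)=v_{t_i}(1)$.

Thus any finitely many of the inequalities (S3) can be satisfied together. Each depends on finitely many binary choices, so it defines a closed subset of the product space of all selections. This space is compact by Tychonoff's theorem, and the subsets have a common point. $\square$

### S1.2 Proof of Theorem 1

#### Step 1: Numerical bounds

For the pair (6), $\psi$ increases from zero to one, and

$$\rho\{1-\psi(1-r)\}=0.53r+0.295r^2-0.04r^3\le r(0.54+0.255r),$$

since the difference is $0.01r(1-2r)^2$. The inequality in (3) is equivalent to $(a-r)\{1-\psi(1-r)\}\le a-\rho\psi(a)$. Writing $r=ax$, it suffices to show

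$$x(1-x)(0.54+0.255ax)\le0.785(0.175+0.04a),\qquad a,x\in[0,1].$$

Both sides are affine in $a$. At $a=0$, the left side is at most $0.135<0.137375$. At $a=1$, put $x=1/2+u$. For $u\le0$ the left side is at most $0.166875$. For $u\ge0$ it is at most

$$0.166875+0.06375u-0.6675u^2<0.1684.$$

The right side is $0.168775$. Hence $0.785$ is feasible.

Now suppose (3) held with $\rho=0.786$. Equivalently, $\rho\psi(a)\le1-b+(a+b-1)\psi(b)$ whenever $a+b\ge1$. Taking $(a,b)=(0.66,0.66)$, $(0.6,0.66)$, $(0.76,0.6)$ and $(0.45,0.76)$ in turn gives

$$\psi(0.66)<0.7297,\quad\psi(0.6)<0.674,\quad\psi(0.76)<0.8177,\quad\psi(0.45)<0.524.$$

Then $(a,b)=(1,0.45)$ gives $0.786<0.7858$, a contradiction. Feasibility is preserved when $\rho$ decreases, so no $\rho\ge0.786$ is feasible.

#### Step 2: The largest solution

For $\psi$ with values in $[0,1]$, put

$$\mathcal B\psi(a)=\inf_{0\le r\le a}\{r+(a-r)\psi(1-r)\}.$$

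This operator is monotone and 1-Lipschitz in the supremum norm. The infimum is unchanged if $r$ ranges over $[0,1]$, because $r=a$ gives the value $a$ and $r>a$ gives at least $a$. Hence $\mathcal B\psi$ is concave, nondecreasing and 1-Lipschitz, with $0\le\mathcal B\psi(a)\le a$.

For fixed $\rho$, set $\psi_0\equiv1$ and $\psi_{n+1}=\min(1,\mathcal B\psi_n/\rho)$. These functions decrease in $n$ and dominate every solution of (3). Interchanging infima shows that their limit satisfies $\psi=\min(1,\mathcal B\psi/\rho)$. Thus $\rho$ is feasible exactly when $\psi_n(1)=1$ for all $n$. Each $\psi_n(1)$ is continuous in $\rho$, so $\rho_*$ is feasible. This proves part 1, and the limit at $\rho_*$ is the largest solution $\psi_*$.

For the rest of this step and in Step 3, write $(\rho,\psi)=(\rho_*,\psi_*)$. We claim that

$$\rho\psi=\mathcal B\psi. \tag{S4}$$

Let $\tilde\psi=\mathcal B\psi/\rho$ and $\mu=\tilde\psi(1)\ge1$. Since $\tilde\psi$ is nondecreasing, it suffices to exclude $\mu>1$.

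If $\mu>1$, concavity gives $\tilde\psi(1-r)-\psi(1-r)\ge(\mu-1-\mu r)_+$. Put $\epsilon=(\mu-1)^2/(2\mu)$. Considering separately whether $r$ is above or below $(\mu-1)/(2\mu)$ shows that

$$(\mu-1)r+(a-r)(\mu-1-\mu r)_+\ge\epsilon a,\qquad 0\le r\le a\le1.$$

Therefore

$$\mu r+(a-r)\tilde\psi(1-r)\ge r+(a-r)\psi(1-r)+\epsilon a\ge(1+\epsilon)\rho\tilde\psi(a).$$

Dividing by $\mu$ shows that $\tilde\psi/\mu$ solves (3) with constant $(1+\epsilon)\rho_*$. This contradicts the definition of $\rho_*$ and proves (S4).

#### Step 3: Shape of the largest solution

Put

$$\delta=1-\rho,\qquad\kappa=\delta/\rho,\qquad G(a)=a-\rho\psi(a),\qquad\omega(x)=1-\psi(1-x).$$

Part 1 gives $\delta>0.2$ and $0.272<\kappa<0.274$. Both $G$ and $\omega$ are convex, nondecreasing, Lipschitz and zero at the origin, and $G(1)=\delta$. By (S4) and the definitions,

$$G(a)=\max_{0\le x\le a}(a-x)\omega(x),\qquad \rho\omega(x)=x-G(1)+G(1-x). \tag{S5}$$

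We show that, with derivatives taken where they exist,

$$G(a)\le\delta a^2,\qquad 0\le G'(a)\le0.48a. \tag{S6}$$

The function $\omega$ is the supremum of its supporting lines, which have the form $\ell(x-c)$ with $\ell,c\ge0$. Maximizing $(a-x)\ell(x-c)$ over $x\in[0,a]$ gives $\ell(a-c)_+^2/4$. Hence $\sqrt G$ is a supremum of convex functions and is convex. Since it vanishes at zero,

$$G(a)\le\delta a^2,\qquad 2G(a)/a\le G'(a)\le aG'(1-).$$

Let $x_1\in(0,1)$ attain the maximum in (S5) at $a=1$. Put $w=\omega(x_1)\le1$ and $b_1=1-x_1=\delta/w$. The inequality $G(a)\ge(a-x_1)w$ is an equality at $a=1$, so $G'(1-)\le w$. Thus $G'(a)\le wa$, and (S5) gives

$$\rho\omega(x)\ge(1-w)x+wx^2/2.$$

The convex function $\omega$ lies below $\delta/(1-x)$ and touches it at $x_1$. It is therefore differentiable at $x_1$, with derivative $w^2/\delta$. Differentiating the second identity in (S5) there, we obtain

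$$1-\frac{w^2}{\kappa}=G'(b_1)\ge\frac{2G(b_1)}{b_1}\ge\omega(b_1/2)\ge\frac{\kappa(1-w+\delta/4)}{2w}.$$

It follows that

$$\frac{w^2}{0.274}+\frac{0.136(1.05-w)}{w}\le1.$$

The left side increases on $[0.48,1]$ and exceeds $1.002$ at $0.48$. Hence $w<0.48$, which proves (S6).

#### Step 4: A product inequality

In this step and the next, $(\rho,\psi)$ is either $(\rho_*,\psi_*)$ or the pair (6), and we keep the notation of Step 3. For (6), $G(a)=0.175a^2+0.04a^3$, so (S6) holds as well. In both cases $\psi$ is concave and nondecreasing, and $\rho\psi$ is 1-Lipschitz. From (3) and (S6),

$$G(a)\ge(a-x)\omega(x),\qquad \rho\omega(x)\ge0.52x+0.24x^2,\qquad \psi(a)\ge a+\kappa a(1-a). \tag{S7}$$

We claim that

$$\rho\psi(a)\psi(b)\le r+(a-r)\psi(b-r),\qquad a,b\in[0,1],\quad 0\le r\le\min(a,b). \tag{S8}$$

If $a>b$, concavity gives $(b-r)\psi(a-r)\le(a-r)\psi(b-r)$, so (S8) follows from its version with $a$ and $b$ interchanged. The case $a=0$ is trivial. We may therefore assume $0<a\le b$. With $d=1-b$, we have $a+d\le1$, and (S8) becomes

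$$(a-r)\omega(d+r)\le a\omega(d)+\{1-\omega(d)\}G(a). \tag{S9}$$

*Case $d\le3a/4$.* By (S6) and (S7), the left side of (S9) is at most

$$G(a+d)\le G(a)+d(0.48a+0.24d).$$

The right side equals $G(a)+\rho\psi(a)\omega(d)$, which is at least $G(a)+d\psi(a)(0.52+0.24d)$. The claim follows because

$$
\begin{aligned}
\psi(a)(0.52+0.24d)-0.48a-0.24d&\ge0.04a+0.52\kappa a(1-a)-0.24d(1-a)\\
&\ge(1-a)(0.18a-0.24d)\ge0.
\end{aligned}
$$

*Case $d>3a/4$.* Here $a<4/7$, and $\zeta=\rho\omega(d)/a$ is at least $0.39$. Since $\omega(d+r)\le\omega(d)+r/\rho$,

$$(a-r)\omega(d+r)-a\omega(d)\le\frac{r\{a(1-\zeta)-r\}}{\rho}\le\frac{a^2(1-\zeta)_+^2}{4\rho}.$$

This proves (S9) if $\zeta\ge1$. Otherwise, use

$$G(a)\ge\frac a2\,\omega(a/2)\ge\frac{0.52a^2}{4\rho},\qquad \omega(d)=\frac{a\zeta}{\rho}\le0.728\zeta.$$

It remains to check that $(1-\zeta)^2\le0.52(1-0.728\zeta)$ on $[0.39,1]$. By convexity, only the endpoints matter. At $0.39$ the inequality reads $0.3721\le0.3723616$, and at $1$ its left side is zero. This proves (S8).

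#### Step 5: The guarantee

The function $k$ in (4) is continuous and symmetric, with $k(1,1)=\rho$. Its definition gives the second condition in (S1). Moreover,

$$\rho\psi(a)\psi(b)\le k(a,b)\le\min(a,\rho)\psi(b). \tag{S10}$$

The lower bound comes from $r=0$, and the bound $k(a,b)\le a\psi(b)$ is (S8). The bound $k(a,b)\le\rho\psi(b)$ follows from $\psi\le1$ and $\rho\psi(b+r)-r\le\rho\psi(b)$. By symmetry, (S10) also gives $k(a,b)\le\min(a,b)$. Thus $k$ is a comparison function.

We prove $f_s\succeq v_s$ by backward induction. At states with only one available treatment, this follows from Lemma S1. At any other state, abbreviate $f_\alpha=f_{s,\alpha}$ and $v_\alpha=v_{s,\alpha}$. Lemma S1 gives $f_0\succeq v_0$. No decisions remain after treatment starts, so $v_1=f_1$.

If (5) holds, then $f_0\succeq f_1$, and hence $f_0\succeq v_s$.

If (5) fails, there are $a_0,b_0>0$ such that $f_0(a_0)<pk(a_0,b_0)$, where $p=f_1(b_0)/b_0$. For every $b$, the relation $f_0\succeq v_0$ and (S10) give

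$$\rho\psi(a_0)\psi(b)v_0(b)\le bf_0(a_0)\le bp\min(b_0,\rho)\psi(a_0).$$

Cancel $\psi(a_0)>0$. Then (S10) and (S2) give, for all $a$ and $b$,

$$k(a,b)v_0(b)\le bp\,\frac{\min(a,\rho)\min(b_0,\rho)}{\rho}\le bp\min(a,b_0)\le bf_1(a).$$

Thus $f_1\succeq v_0$. Since also $f_1\succeq f_1$, we have $f_1\succeq v_s$. This proves part 2.

#### Step 6: Sharpness

By Lemma S2, it suffices to show that $\rho$ is feasible whenever a selection satisfies (S3) in the monotone setting. Given such a selection, define for $a\in[0,1]$

$$F_1(a)=\inf\{f_t(a):v_t(1)=1\},\qquad F_2(a)=\inf\{f_t(1):v_t(a)=a\}.$$

The courses $1\oplus\dagger$ and $a\oplus\dagger$ show that both are at most $a$. By (S3), both are at least $\rho$ at $a=1$. We verify (3) for

$$\psi=\min\{1,\max(F_1,F_2)/\rho\}.$$

Fix $0\le r\le a\le1$, and put $b=1-r$ and $c=a-r$. If $\psi(b)=1$, the required inequality is $\rho\psi(a)\le a$, which holds. Otherwise fix $p\in(\psi(b),1)$.

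*Bound on $F_1(a)$.* Since $F_2(b)<\rho p$, there is a course $t$ with $v_t(b)=b$ and $f_t(1)<\rho p$. Consider

$$t'=t\vee\{p\cdot(1\oplus\dagger)\}.$$

We have $v_{t'}(1)\ge p$, so (S3) forces the second branch. Also $v_{t'}(b)=b$. The course $r\oplus t'$ therefore has $v(1)=1$ and $f(a)=r+pc$. Hence $F_1(a)\le r+pc$.

*Bound on $F_2(a)$.* Since $F_1(b)<\rho p$, there is a course $t$ with $v_t(1)=1$ and $f_t(b)<\rho p$. If $c\ge\rho$, then $r\oplus t$ has $v(a)=a$ and $f(1)\le r+pc$. If $c<\rho$, take $q\in(c/\rho,1]$ and consider

$$t'=(q\cdot t)\vee(c\oplus\dagger).$$

We have $\rho v_{t'}(1)\ge\rho q>c$, so (S3) forces the first branch. Also $v_{t'}(c)=c$. The course $r\oplus t'$ therefore has $v(a)=a$ and $f(1)\le r+q\rho p$, and we let $q\downarrow c/\rho$. In either case $F_2(a)\le r+pc$.

Letting $p\downarrow\psi(b)$ in the two bounds gives (3). This proves part 3. $\square$

### S1.3 Proof of Theorem 2

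#### Step 1: The guarantee

Take $k(a,b)=(2/e)\phi(a)\phi(b)$. We have $\phi(0)=0$, $\phi(1)=1$ and $\phi'(a)=e^{\sqrt{1-a}}/2$. With $x=2-\sqrt{1-a}-\sqrt{1-b}$,

$$\frac{\partial k}{\partial a}+\frac{\partial k}{\partial b}=xe^{1-x}\le1.$$

Since $k$ vanishes on both axes, integrating along diagonals gives (S1). For this $k$, the relation $f\succeq v$ is equivalent to

$$I(f)\ge\frac2e\sup_{0<b\le1}\frac{\phi(b)v(b)}{b}.$$

If $f_{s,\alpha}\succeq v_{s,\alpha}$ for each $\alpha$, then the curve with the largest index satisfies this inequality against every $v_{s,\alpha}$. Hence $f_s\succeq v_s$. Backward induction with Lemma S1 proves part 1.

#### Step 2: Comparing sure gains with gambles

By Lemma S2, it suffices to show that $\rho\le2/e$ whenever a selection satisfies (S3) in the reversible setting. For $a,b\ge0$ and $p\in(0,1]$, define

$$M(a,b)=\inf\{f_t(a):v_t(b)=b\},\qquad N(a,p)=\inf\{f_t(a):v_t(1)\ge p\}.$$

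Both are nondecreasing in their second argument. We have $M(a,0)=0$ and $M(a,1)=N(a,1)\le a$, and (S3) gives $N(1,p)\ge\rho p$. The operations $q\,\cdot$ and $r\oplus$ give, for $0<q\le1$ and $r\ge0$,

$$N(a,qp)\le qN(a,p),\qquad M(a,b+r)\le\min(r,a)+M\{(a-r)_+,b\}. \tag{S11}$$

For each $b$ and $p$, one of the functions $M(\cdot,b)$ and $N(\cdot,p)$ dominates the other. If not, there would be courses $t,t'$ and points $a,a'$ with

$$v_t(b)=b,\quad f_t(a)<N(a,p),\qquad v_{t'}(1)\ge p,\quad f_{t'}(a')<M(a',b).$$

The course $t\vee t'$ is eligible in both infima, and its curve $f$ is $f_t$ or $f_{t'}$. Either choice contradicts the definition of $M$ or $N$. This is where reversibility is used, since both branches may contain decisions.

Define the nondecreasing function

$$\beta(p)=\inf\{b\ge0:N(\cdot,p)\le M(\cdot,b)\}\in[0,1].$$

Let $p'\le p$ and $r>\beta(p)-\beta(p')$. Choose $b\ge0$ such that $b+r>\beta(p)$ and either $b=0$ or $b<\beta(p')$. Then $N(\cdot,p)\le M(\cdot,b+r)$ and $M(\cdot,b)\le N(\cdot,p')$. By (S11),

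$$N(a,p)\le\min(r,a)+N\{(a-r)_+,p'\}. \tag{S12}$$

#### Step 3: Iterating the comparison

Fix an integer $n\ge1$ and $\xi\in(0,1)$. Put

$$\gamma=e^{-1/n},\qquad C=e^{1/n-1},\qquad \pi(\theta)=\theta e^{1-\theta}.$$

The function $\pi$ increases from zero to one on $[0,1]$. For $i=1,\dots,n$, let $\theta_i=(i-\xi)/n$ and $p_i=\pi(\theta_i)$, and take any $r_i>\beta(p_i)-\beta(\gamma p_i)$. Set $p_{n+1}=1$ and

$$h_i(a)=\gamma^{i-1}N(a,p_i)/p_i,\qquad i=1,\dots,n+1.$$

We have $\gamma^{i-1}/p_i\le C/\theta_i$ for $i\le n$. By (S11), $N(\cdot,\gamma p_i)\le(\gamma p_i/p_{i+1})N(\cdot,p_{i+1})$. Hence (S12) gives

$$h_i(a)\le\frac{C}{\theta_i}\min(r_i,a)+h_{i+1}\{(a-r_i)_+\}.$$

Since $h_{n+1}(a)\le a/e\le Ca$, backward induction yields

$$h_i(a)\le C\Big\{a+\sum_{j=i}^nr_j(1/\theta_j-1)\Big\}.$$

Now use $h_1(1)\ge\rho$, let each $r_i$ decrease to its lower limit, and integrate over $\xi\in(0,1)$. Because $\pi'(\theta)/\pi(\theta)=1/\theta-1$, the substitution $p=\pi(\theta)$ gives

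$$\rho\le C\Big[1+n\int_0^1\{\beta(p)-\beta(\gamma p)\}\frac{dp}{p}\Big].$$

The integral over $[\epsilon,1]$ equals

$$\int_\gamma^1\beta(p)\frac{dp}{p}-\int_{\gamma\epsilon}^{\epsilon}\beta(p)\frac{dp}{p}\le\frac1n.$$

Letting $\epsilon\downarrow0$ gives $\rho\le2e^{1/n-1}$. Letting $n\to\infty$ proves part 2. $\square$

### S1.4 Proof of Proposition 1

The function $k(a,b)=a(1-e^{-b})$ vanishes on the axes, and its partial derivatives sum to at most one. It is therefore a comparison function. By concavity, $\inf_{0<a\le1}f(a)/a=f(1)$. The argument in Step 1 of Section S1.3 then gives the guarantee for the greedy strategy. The exponential strategy with $\lambda=1$ maximizes $E\{1-\exp(-y-D_j-\dots-D_K)\}$ for every $y$, so its guarantee follows from (1).

For the limitation of the greedy strategy, let $D_0=0$, and let an untreated patient accrue $1/K$ in each later interval. Starting treatment with $i$ intervals left yields one further unit with probability $p_i$, and death otherwise. Set $p_0=0$ and take $p_i$ slightly larger than $1/K+(1-1/K)p_{i-1}$. The greedy strategy treats at the first opportunity. Its value is arbitrarily close to $1-(1-1/K)^K$, whereas never treating has value one. Now let $K\to\infty$.

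For the exponential strategies, take $K=1$, $D_0=0$ and $1-1/e<q<\min(\rho,1)$. Let the covariates identify two groups. The first chooses between a sure gain of $1$ and a gain of $H>1$ with probability $q$. The second chooses between a sure gain of $c<q$ and a gain of $1$ with probability $c/q$.

For large $H$ and small $c$, the utility $u_1$ strictly prefers the gamble in the first group and the sure gain in the second. The ratio $u_\lambda(H)/u_\lambda(1)$ decreases in $\lambda$, and $u_\lambda(c)/u_\lambda(1)$ increases. Thus the first group receives only the fraction $q$ of its optimal RQAL when $\lambda\le1$. The same holds for the second group when $\lambda\ge1$. $\square$

### S1.5 Proof of Proposition 2

Once $U_j\ge1$, all actions are optimal. At an untreated state $s$ with $U_j=y<1$, start treatment if $f_{s,1}(1-y')=v_s(1-y')$ for some $y'$ with $\lfloor my'\rfloor=\lfloor my\rfloor$.

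Whenever this strategy postpones, postponing is optimal at the true $y$. Hence $R_{opt}(S_j,U_j)$ is a martingale up to the landmark at which treatment starts, and a loss can arise only at that landmark. There, with $b=1-y$ and $b'=1-y'$, the monotonicity properties in Section 2.2 give

$$f_{s,1}(b)\ge v_s(b)\,\frac{\min(b,b')}{\max(b,b')}.$$

Since $|b-b'|\le1/m$, the loss is at most $v_s(b)/(mb)$. Because $v_s(b)\le b$, this is at most $\{1-b+v_s(b)\}/m=R_{opt}(s,y)/m$. Optional stopping completes the proof. $\square$
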